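# Constant-factor approximation of $p$-center problems with arbitrary monotone customer costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of the $p$-center problem protect customers against failing facilities by charging them for several open facilities. The $p$-$\alpha$-closest-center problem, for example, charges the sum of the $\alpha$ smallest distances. In this work, we allow every customer to have its own monotone cost function of its sorted distances to the open facilities.

We prove that for metric distances, this problem can be approximated within an absolute constant in deterministic quasi-polynomial time, opening exactly $p$ facilities. The cost functions are given by oracles and need not be convex. If they depend only on a fixed number of weighted sums of the sorted distances, we obtain the factor 27 in polynomial time. This covers the largest expected distance to a surviving facility under independent failures with a common probability. It also covers all such cost functions of the $\alpha$ smallest distances for fixed $\alpha$.

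In contrast, we show that the best lifted linear programming bound of Gaar, Joosten and Sinnl can miss the optimum by a factor of $\Omega(\log\alpha)$ once the distances are weighted.

**Keywords:** $p$-center problem; facility failures; approximation algorithms; min-max objective

## 1 Introduction

The *$p$-center problem ($p$CP)* asks for $p$ facilities such that no customer is far from its closest one. When facilities can fail, the second-closest and further facilities matter too, and there are many ways to account for them. The *$\alpha$-neighbor-$p$-center problem ($\alpha$N$p$CP)* of Krumke (1995) uses the distance to the $\alpha$-closest open facility. The *$p$-$\alpha$-closest-center problem ($p\alpha$CCP)* of Gaar et al. (2026) adds up the $\alpha$ smallest distances. Up to scaling, this is the expected distance traveled when the number of failed closest facilities is uniform on $\{0,\dots,\alpha-1\}$.

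Each such choice has been studied as a separate problem. We ask whether a guarantee can be given for all of them at once.

**Definition 1 (The monotone $p$-center problem).** Let $I$ be a set of $n$ customers, let $J$ be a set of facilities and let $1\le p\le|J|$. The distances $d$ on $I\cup J$ are non-negative integers and form a metric, except that distinct locations may have distance zero. For $P\subseteq J$ with $|P|\ge p$, let $\delta_t(P,i)$ be the $t$-th smallest distance from $i$ to $P$, and let $\delta(P,i)=(\delta_1(P,i),\dots,\delta_p(P,i))$.

Each customer $i$ has a function $f_i\ge0$ on sorted non-negative vectors such that $f_i(x)\le f_i(x')$ for $x\le x'$ and $f_i(\gamma x)\le\gamma f_i(x)$ for $\gamma\ge1$. The *monotone $p$-center problem (M$p$CP)* is
$$\min_{P\subseteq J,\ |P|=p}\ \max_{i\in I}\ f_i(\delta(P,i)).$$

We write $\nu$ for the optimal value and $\Delta$ for the maximum of 1 and the largest distance. For a set or multiset $X$ of locations, $X(i,r)$ is the number of its elements within distance $r$ of $i$. The input length is $N$, and an oracle that decides whether $f_i(x)\le T$ takes one step.

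### 1.1 Contribution and outline

Our main result, Theorem 18, is a constant-factor approximation of the M$p$CP in time $N^{O(\log^2N)}$. The constant is large, but it depends neither on $p$ nor on the cost functions. Theorem 10 gives the factor 27 in time $N^{O(q)}$ when all costs are monotone functions of $q$ common weighted sums of the sorted distances. To our knowledge, no constant factor was known even for one weighted sum with arbitrary weights.

The difficulty is that a bound on $f_i$ does not determine how many facilities customer $i$ needs at each distance. It may accept exponentially many incomparable distance vectors, and the right choice depends on the choices of the other customers. Both algorithms therefore derive conditional statements: a ball must contain many facilities, unless some larger ball contains more than expected. A matching argument shows that either alternative pays for the facilities we open.

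Section 2 describes special cases and shows that lifted linear programming (LP) bounds do not give a constant factor. Section 3 contains the polynomial algorithm, Section 4 treats arbitrary costs, and Section 5 concludes.

### 1.2 Literature review

**The $p$-center problem.** The best possible factor is 2 for $I=J$ (Gonzalez, 1985; Hsu and Nemhauser, 1979) and 3 in general (Hochbaum and Shmoys, 1986), unless P = NP. Plesník (1987) handles customer weights by processing balls in order of their radii, as our greedy step does.

**The $\alpha$-neighbor-$p$-center problem.** Constant factors for its versions are due to Krumke (1995), Chaudhuri et al. (1998) and Khuller et al. (2000). Chakrabarty et al. (2023) allow $\alpha$ to depend on the customer. If a radius is prescribed for every customer and every rank, the bundling technique of Yan and Chrobak (2012) and Hajiaghayi et al. (2016) gives the factor 3. In these problems the customers have no choice between distance vectors.

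**The $p$-$\alpha$-closest-center problem and norms.** Gaar et al. (2026) give formulations, lifted bounds and an exact algorithm for the $p\alpha$CCP. The work closest to ours is Deng (2020), where all customers pay the same symmetric norm of their distances. It gives constant factors for norms of top-$\ell$ type and $O(\log n)$ for maxima of ordered norms. Its factor $12+\varepsilon$ for the $p\alpha$CCP is smaller than ours, and it allows a constraint on the total number of connections that we do not treat. However, weights that decrease with the rank, as failure probabilities usually do, do not define a symmetric norm.

**Min-sum problems.** Expected failure costs and rank-dependent weights are studied for min-sum objectives by, among others, Snyder and Daskin (2005), Hajiaghayi et al. (2016) and Byrka et al. (2018).

**Techniques.** Section 3 alternates between building a solution and adding a cut, in the spirit of round-or-cut (see Chakrabarty and Negahbani, 2019), but it solves no LP. The two halving arguments in Section 4 are inspired by heavy paths (Sleator and Tarjan, 1983) and by the precision parameters of Parys (2019).

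## 2 Special cases and the limits of lifting

We begin with some costs covered by Definition 1.

**Example 2.**

1. The cost $x_1$ gives the $p$CP, and $x_1+\dots+x_\alpha$ gives the $p\alpha$CCP. For $I=J$ with distinct locations, the cost that equals $x_\alpha$ if $x_1>0$ and zero otherwise gives the $\alpha$N$p$CP.
2. Suppose that facilities fail independently with probability $\pi$. The expected distance to the closest surviving one is $\sum_t(1-\pi)\pi^{t-1}x_t$, plus a constant if the failure of all facilities carries a fixed penalty. Any other failure distribution that is invariant under permuting the open facilities also gives a weighted sum.
3. The requirement "one facility within distance 5 or three within distance 15" corresponds to the non-convex cost $\min\{x_1/5,x_3/15\}$.

Gaar et al. (2026, Section 5.2) characterize their best lifted bound by a fractional covering problem. In probabilistic terms, the bound is the smallest $T$ for which there is $y\in[0,1]^J$ with $\sum_jy_j\le p$ and the following property. Every customer has a distribution on $\alpha$-subsets of $J$ of cost at most $T$ that uses each facility $j$ with probability at most $y_j$. We denote this bound by $LB^\#$. It is equally well defined for weighted sums, but it can then be weak.

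**Proposition 3.** *For every integer $H\ge2$ there is an instance with $I=J$, $p=\alpha=2^H-1$ and common cost $\sum_tw_tx_t$ such that $\nu\ge H$ and $LB^\#\le2$.*

*Proof.* Place two locations at each leaf of a complete binary tree of height $H$. Locations at the same leaf have distance zero. Otherwise their distance is $H^l$, where $l$ is the height of their lowest common ancestor. Let $w_{2^l}=H^{-l-1}$ for $0\le l<H$, and let all other weights be zero.

For a customer, let $n_l$ count the open facilities below its ancestor of height $l$. The term of rank $2^l$ is at most $1/H$ if $n_l\ge2^l$. Otherwise it is at least 1, with equality if $n_{l+1}\ge2^l$. Since $p<2^H$, descending from the root into a child with the fewest open facilities leads to a customer with $n_l<2^l$ for all $l$. Hence $\nu\ge H$.

For the fractional solution, fix a customer and start from $n_H=p$ and $n_l=2^l$ for $l<H$. Decrease at most one of these numbers by one, namely $n_l$ with probability $2^{l-H}$ for $l<H$. Then choose a uniformly random set with these counts. Such a set exists because $0\le n_l-n_{l-1}\le2^l$, and it costs at most 2. As $\mathbb E[n_l]=2^l(1-2^{-H})$ for $0\le l\le H$, every facility is used with probability $y_j=(1-2^{-H})/2$. These values add up to $p$. ∎

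Following Hochbaum and Shmoys (1986), we work with a threshold version of the problem.

**Definition 4.** In the *threshold problem*, each customer accepts or rejects each sorted vector. If it accepts $x$, it also accepts every sorted $x'\le x$. A set $O$ of $p$ facilities is *acceptable* if every customer $i$ accepts $\delta(O,i)$. A *$\gamma$-procedure* either correctly reports that no acceptable set exists, or returns $p$ facilities $P$ such that every customer $i$ accepts $\delta(P,i)/\gamma$.

If $i$ accepts $x$ exactly when $f_i(x)\le T$, a $\gamma$-procedure proves $\nu>T$ or finds a solution of value at most $\gamma T$. Bisection on $T$ thus gives a $\gamma$-approximation when the objective values are integers of polynomial length. For real values it gives $\gamma\nu$ up to any prescribed additive accuracy.

## 3 Approximation with few weight vectors

In this section, $W$ is a given set of $q\ge1$ non-negative vectors in $\mathbb Q^p$. We assume that a customer who accepts $x$ also accepts every sorted $x'$ with $w\cdot x'\le w\cdot x$ for all $w\in W$.

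### 3.1 Disjunctive cuts and a greedy solution

Our cuts require $t$ facilities near a customer, unless the facilities of higher rank are unusually close.

**Definition 5.** A *cut* $(c,t,\sigma,b)$ consists of a customer $c$, a rank $t\in\{1,\dots,p\}$, a radius $\sigma>0$ and a vector $b\in\mathbb Q^W$. It is *valid* if $\delta_t(J,c)\le\sigma$ and every acceptable set $O$ satisfies
$$\delta_t(O,c)\le2\sigma\qquad\text{or}\qquad\sum_{v=t+1}^pw_v\big(\delta_v(O,c)-\sigma\big)<b_w\ \text{ for some }w\in W.\tag{1}$$

Let $\eta_t=1-(p-t)/(27p)$, so that $26/27=\eta_0<\dots<\eta_p=1$. Given a pool of valid cuts, set $a_{p+1}(i)=\Delta/26$ for all $i$. For $t=p,\dots,1$, let
$$\tau_t(i)=\Big(\sum_{v=t+1}^pw_va_v(i)\Big)_{w\in W}.$$
Call a cut $(c,t,\sigma,b)$ *active* if $b\le\eta_t\tau_t(c)$. Let $a_t(i)$ be the minimum of $a_{t+1}(i)$ and of $(d_{ic}+5\sigma)/26$ over the active cuts of rank $t$.

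Then $a_t(i)$ is non-decreasing in $t$, and $|a_t(i)-a_t(i')|\le d_{ii'}/26$. For an active cut and an acceptable $O$, (1) implies
$$\delta_t(O,c)\le2\sigma\qquad\text{or}\qquad\sum_{v=t+1}^pw_v\big(\delta_v(O,c)-\sigma-\eta_ta_v(c)\big)<0\ \text{ for some }w\in W.\tag{2}$$

The *greedy step* processes the active cuts $(c,t,\sigma,b)$ by non-decreasing radius. While fewer than $t$ tokens lie within $4\sigma$ of $c$, it creates a *token*, which is a copy of the cut located at $c$. For each new token it opens a closed facility within $\sigma$ of $c$.

**Lemma 6.** *The required closed facility always exists. If a set $P$ of $p$ facilities contains all opened ones, then $\delta_t(P,i)\le26a_t(i)$ for all $i$ and $t$.*

*Proof.* At least $t$ facilities lie within $\sigma$ of $c$. If all were open, their tokens would lie within $2\sigma$ of $c$, and no new token would be created. After a cut has been processed, $t$ open facilities lie within $5\sigma$ of $c$. The bound now follows from the definition of $a_t(i)$. ∎

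Call a pair $(i,u)$ with $i\in I$ and $1\le u\le p$ *overfull* if at least $u$ tokens of radius at most $a_u(i)$ lie within $4a_u(i)$ of $i$.

**Lemma 7.** *Let $O$ be a set of $p$ facilities and $X$ a set of tokens. Suppose that each token $(c,t,\sigma,b)\in X$ satisfies*

1. *$\delta_t(O,c)\le2\sigma$, or else*
2. *$\delta_v(O,c)\le\sigma+a_v(c)$ for some $v>t$ such that $(c,v)$ is not overfull.*

*Then the tokens in $X$ can be matched to distinct facilities of $O$, each within distance $R$, where $R=2\sigma$ in the first case and $R=2a_v(c)$ in the second.*

*Proof.* In the second case, $2\sigma<\delta_v(O,c)\le\sigma+a_v(c)$. Thus $2\sigma\le R$ and $\delta_v(O,c)\le R$.

Match the tokens by non-decreasing $R$, breaking ties by order of creation. Consider the current token. Any token already matched to a facility within $R$ of $c$ lies within $2R$ of $c$ and has radius at most $R/2$.

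In the second case there are fewer than $v$ such tokens, because $(c,v)$ is not overfull. In the first case each such token has a smaller radius, or the same radius and the same $R$. It was therefore created earlier, and the greedy rule shows that there are fewer than $t$ of them. In both cases a facility of $O$ within $R$ of $c$ is still free. ∎

### 3.2 Generating cuts

Next, we show that whenever the greedy step does not settle the instance, it yields a new valid cut.

**Lemma 8.** *Let $(i,u)$ be an overfull pair with smallest $u$, and let $a=a_u(i)$. Then the cut $(i,u,5.16a,\eta_{u-1}\tau_u(i))$ is valid.*

*Proof.* Let $X$ consist of $u$ tokens that make $(i,u)$ overfull. Their facilities show that $\delta_u(J,i)\le5a$. Each token $(c,t,\sigma,b)\in X$ has $t<u$, since otherwise $a\le(4a+5a)/26$. Moreover, $a_u(c)\le a+4a/26<1.16a$.

Let $O$ be acceptable. For each token in $X$ and each $v>u$, we have
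$$\delta_v(O,i)-5.16a-\eta_{u-1}a_v(i)\le\delta_v(O,c)-1.16a+\tfrac{4a}{26}-\eta_ta_v(c)\le\delta_v(O,c)-\sigma-\eta_ta_v(c).$$
Hence, if the terms with $v>u$ in (2) have a negative sum for some token and some $w$, the new cut satisfies the second alternative of (1).

Otherwise, (2) shows that each token in $X$ has $\delta_t(O,c)\le2\sigma$, or $\delta_v(O,c)\le\sigma+a_v(c)$ for some $t<v\le u$. If $v=u$ occurs, then $\delta_u(O,i)\le4a+a+1.16a$. If it does not, Lemma 7 applies by the minimality of $u$ and gives $\delta_u(O,i)\le4a+2.32a$. In both cases the new cut satisfies the first alternative of (1). ∎

**Lemma 9.** *Suppose that no pair is overfull.*

1. *If there are more than $p$ tokens, no acceptable set exists.*
2. *Otherwise, let $P$ be as in Lemma 6, and suppose that customer $i$ rejects $x=\delta(P,i)/27$. If $\delta(J,i)\ge x$, no acceptable set exists. If not, let $t$ be the smallest rank with $\delta_t(J,i)<x_t$. Then the cut $(i,t,x_t,\eta_{t-1}\tau_t(i))$ is valid.*

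*Proof.* Let $O$ be acceptable. By (2) and Lemma 7, all tokens can be matched into $O$, which proves the first statement.

For the second, note that $\delta(O,i)\ge\delta(J,i)$ and that $w\cdot\delta(O,i)<w\cdot x$ for some $w\in W$. This excludes $\delta(J,i)\ge x$. If $\delta_t(O,i)>2x_t$, then $\delta_v(O,i)\ge x_v$ for all $v\le t$. With Lemma 6 we get
$$\sum_{v>t}w_v\delta_v(O,i)<\sum_{v>t}w_vx_v\le\eta_0\sum_{v>t}w_va_v(i),$$
so the second alternative of (1) holds. ∎

It remains to bound the number of cuts.

**Theorem 10.** *With $q$ weight vectors, there is a deterministic 27-procedure with running time $N^{O(q)}$.*

*Proof.* Start with an empty pool and repeat the following. Run the greedy step from scratch. If a pair is overfull, add the cut of Lemma 8. Otherwise, by Lemma 9, we can report that no acceptable set exists, return a suitable $P$, or add a valid cut.

Every new cut $(i,t,\sigma,b)$ has $\sigma\le5.16a_t(i)$ and $b=\eta_{t-1}\tau_t(i)$. Compare it with an older cut $(i,t,\sigma',b')$. If the older cut is active, then $a_t(i)\le5\sigma'/26$, and so $\sigma\le0.993\sigma'$. If it is not active, then for some $w$,
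$$b'_w>\frac{\eta_t}{\eta_{t-1}}b_w\ge\Big(1+\frac1{27p}\Big)b_w.$$

Cuts from Lemma 9 have radius at least $1/27$, and cuts from Lemma 8 have a larger radius than some older cut. Thus all radii lie in $[1/27,\Delta]$ and all $a_v(i)$ lie in $[1/141,\Delta]$. For fixed $t$ and $w$, the entry $b_w$ is therefore either always zero, or always positive and confined to a range of ratio $141\Delta$.

Divide these ranges into geometric intervals, of ratio $1.005$ for $\sigma$ and $1+1/(27p)$ for each $b_w$. By the comparison above, two cuts with the same $i$ and $t$ never lie in the same cell. Hence there are at most $np\cdot\big(O(p\log2\Delta)\big)^{q+1}$ iterations. Encoding lengths grow at most linearly with the number of iterations. ∎

Taking $q=1$ gives a polynomial-time 27-approximation for every weighted sum, with no restriction on the number of non-zero weights. Taking the first $\alpha$ unit vectors gives the same for arbitrary customer-specific costs of the $\alpha$ smallest distances, for each fixed $\alpha$.

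## 4 Approximation with arbitrary costs

We now turn to the general threshold problem. Customers at distance zero can be merged by intersecting the families they accept, so we assume that distinct customers have distance at least 1. Throughout, $\lambda=1000$, $C=20000$, and $O$ denotes a set of at most $p$ facilities.

### 4.1 Capped instances

In our recursion, a customer examines the number of facilities only at radii below a cap. The numbers at larger radii are promised by earlier stages.

**Definition 11.** A *capped instance* on $(U,\kappa)$ has customers $U\subseteq I$ and caps $0<\kappa(i)\le\Delta$ with $|\kappa(i)-\kappa(i')|\le d_{ii'}/100$. Each $i\in U$ accepts or rejects each step function $g:[0,\kappa(i))\to\mathbb Z_{\ge0}$, which need not be monotone. Increasing $g$ preserves acceptance, and every $g$ with $g(0)\ge p$ is accepted. We say that $i$ *accepts $O$* if it accepts $r\mapsto O(i,r)$.

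An *$A$-answer* is a multiset $S$ of locations in $U$, called *tokens*, with two properties.

- **(A1)** Every $i\in U$ accepts $r\mapsto S(i,Cr)$.
- **(A2)** For any $O$, call a token $s$ *good* if all customers of $U$ within $A\kappa(s)$ of $s$ accept $O$. The good tokens $s$ can be matched to distinct facilities of $O$, each within $A\kappa(s)$.

Given smaller caps $\kappa'$ and a *promise* $h_i$ on $[\kappa'(i),\kappa(i))$, we obtain an *inner instance*. There, $i$ accepts $g$ if it originally accepts $g$ extended by $h_i$. We use two immediate facts.

- If $i$ accepts $O$ and $O(i,r)\le h_i(r)$ on the promised range, then $i$ accepts $O$ in the inner instance.
- If $S$ contains an inner answer and $S(i,Cr)\ge h_i(r)$ on the promised range, then $S$ satisfies (A1) at $i$.

### 4.2 Shrinking all caps

The first reduction promises a single number to each customer.

**Lemma 12.** *A 7-answer for an instance on $(U,\kappa)$ can be computed from at most $np+1$ $\lambda$-answers for instances on $(U,\kappa/\lambda)$.*

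*Proof.* Start with $M_i=0$ for all $i$. Promise the constant $M_i$ to customer $i$, and obtain an inner $\lambda$-answer $S'$. Call $i$ *crowded* if $M_i<p$ and $S'(i,4\kappa(i))>M_i$. If crowded customers exist, increase $M_i$ by one for a crowded $i$ with smallest $M_i$, and repeat. This takes at most $np+1$ calls.

For a set $O$, call $i$ *dense* if $O(i,\kappa(i))>M_i$. This implies $M_i<p$.

*Claim.* Let $X\subseteq S'$. Suppose that for each $s\in X$, every customer within $\kappa(s)$ of $s$ accepts $O$ and is not both dense and crowded. Then $X$ can be matched into $O$, each $s$ within $2.01\kappa(s)$.

To see this, first consider the tokens $s$ with no dense customer within $\kappa(s)$. They are good in the inner instance, so they can be matched within $\kappa(s)$. For each remaining $s$ in turn, choose a dense $i$ within $\kappa(s)$, and match $s$ to a free facility within $\kappa(i)\le1.01\kappa(s)$ of $i$. A token $s'$ already matched into this ball satisfies
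$$d_{s'i}\le\kappa(i)+2.01\big(\kappa(i)+d_{s'i}/100\big),$$
and hence $d_{s'i}\le4\kappa(i)$. As $i$ is not crowded, there are at most $M_i<O(i,\kappa(i))$ such tokens. So a free facility exists, which proves the claim.

Next, we show the invariant
$$\text{if all customers within }6\kappa(i)\text{ of }i\text{ accept }O,\text{ then }O(i,7\kappa(i))\ge M_i.\tag{3}$$
Suppose that $M_i$ is about to be increased and that $O$ satisfies the premise. Let $X$ consist of the more than $M_i$ tokens within $4\kappa(i)$ of $i$. The customers in the claim lie within $5.04\kappa(i)$ of $i$. If one of them, say $i'$, is dense and crowded, then
$$O(i,7\kappa(i))\ge O(i',\kappa(i'))>M_{i'}\ge M_i.$$
Otherwise, the claim matches $X$ to facilities within $(4+2.01\cdot1.04)\kappa(i)\le7\kappa(i)$ of $i$. In both cases (3) is preserved.

When no customer is crowded, set $S=S'$. For each $i$ in turn, add tokens at $i$ until $S(i,16\kappa(i))\ge M_i$. As $C\ge16\lambda$, all promises are kept, and (A1) holds.

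For (A2), match the good tokens of $S'$ by the claim. Then match the good added tokens in order of creation. When a token at $i$ is considered, any token $s'$ already matched within $7\kappa(i)$ of $i$ has $d_{s'i}\le7\kappa(i)+7\kappa(s')$, and hence $d_{s'i}\le16\kappa(i)$. By the rule for adding tokens, there are fewer than $M_i$ of these. Thus (3) provides a free facility. ∎

### 4.3 Shrinking the caps around centers

Using Lemma 12 alone would require one stage of recursion per distance scale. The second reduction skips many scales at once and halves the number of customers within each cap.

**Lemma 13.** *Suppose that $U(i,\kappa(i))\le H$ for all $i\in U$. In polynomial time we can find a set $Q\subseteq U$ of centers with the following properties.*

1. *Distinct centers satisfy $d_{cc'}>0.99\max\{\kappa(c),\kappa(c')\}$.*
2. *For $U'=U\setminus Q$ and $\kappa'(i)=\min\{\kappa(i)/\lambda,\ \min_{c\in Q}d_{ic}/100\}$, we have $U'(i,\kappa'(i))\le H/2$ for all $i\in U'$.*

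*Proof.* Let $\rho(i)$ be the smallest radius with $U(i,\rho(i))>H/2$, or $\infty$ if there is none. Let $B_i$ be the set of customers within $\rho(i)$ of $i$. Process the customers with $\rho(i)\le\kappa(i)/\lambda$ by non-decreasing $\rho(i)$. Put $i$ into $Q$ if $B_i$ is disjoint from $B_c$ for all earlier centers $c$.

For distinct centers with $\kappa(c)\ge\kappa(c')$, the set $B_c\cup B_{c'}$ has more than $H$ elements. So it does not lie within $\kappa(c)$ of $c$. This gives $d_{cc'}+\kappa(c')/\lambda>\kappa(c)$ and proves the first property.

For the second, it suffices to show $\kappa'(i)<\rho(i)$. This is clear if $i$ was not processed. Otherwise, $B_i$ meets $B_c$ for a center with $\rho(c)\le\rho(i)$, so $0<d_{ic}\le2\rho(i)$. ∎

For the rest of this subsection, fix an instance on $(U,\kappa/\lambda)$. We compute a $\lambda$-answer for it from 7-answers $S'$ for inner instances on $(U',\kappa')$.

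**Promises.** The following notation refers to one center $c$. For $k\in\mathbb Z$, let
$$r_k=\kappa(c)/2^{k+3},\qquad O_k=O(c,r_k),\qquad S_k=S'(c,1.5r_k).$$
Let $L\ge0$ be the smallest integer with $96r_L<1$. Then $L=O(\log2\Delta)$, and $S_k=0$ for $k\ge L-6$ because $c\notin U'$. The *zone* of $c$ is the ball of radius $3.5r_0$ around $c$. By Lemma 13, the zones are disjoint. We call $O$ *admissible* if all customers in the zone accept it in the fixed instance.

Each center maintains numbers $h(0),\dots,h(L)$. A customer $i$ needs a promise only if $\kappa'(i)=d_{ic}/100<\kappa(i)/\lambda$ for a center $c$. We include $i=c$ by setting $\kappa'(c)=0$. Such a customer has $\kappa(i)\le\kappa(c)/0.999$. So for $\kappa'(i)\le r<\kappa(i)/\lambda$,
$$d_{ic}\le100r\qquad\text{and}\qquad d_{ic}+r<0.101\kappa(i)<r_0.\tag{4}$$
We promise $h_i(r)=h(k)$, where $k\le L$ is the largest index with $r_k\ge d_{ic}+r$. For this index, $O(i,r)\le O_k$.

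For $-1\le k\le L$, we say that $O$ *obeys $h$ before $k$* if $O_{k'}\le h(k')$ for all $0\le k'<k$.

**Lemma 14.** *Let $O$ be admissible and obey $h$ before $k$. Then every $s\in S'$ with $1.5r_k<d_{sc}\le3r_0$ is good in the inner instance, and*
$$O_j-O_k\ge S_{j+1}-S_k\qquad\text{for }-1\le j<k.\tag{5}$$

*Proof.* We have $7\kappa'(s)\le0.07d_{sc}$. Thus the customers within $7\kappa'(s)$ of $s$ lie in the zone and are farther than $r_k$ from $c$. They accept $O$, and their promises, if any, use only indices below $k$. Hence they accept $O$ in the inner instance.

By (A2), the tokens with $1.5r_k<d_{sc}\le1.5r_{j+1}$ are matched to distinct facilities. The distances of these facilities from $c$ lie in $[0.93d_{sc},1.07d_{sc}]\subseteq(r_k,r_j]$. ∎

**Choosing the promises.** There are too many vectors $h$ to try them all. However, (5) turns one hypothesis $O_j\le M$ into upper bounds for all smaller balls. The error of these bounds comes from the tokens near the boundary of the $j$-th ball. It is harmless as long as the bounds drop by at least this error over every six scales. Where they do not, we add a hypothesis whose error is less than half as large.

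Formally, each center keeps *levels* $\ell=0,\dots,m$. Level $\ell$ has an index $j_\ell$, an integer tolerance $\theta_\ell$, a guess $M_\ell\in\{0,\dots,p\}$ and a non-increasing table $u_\ell:\{j_\ell,\dots,L\}\to\{0,\dots,M_\ell\}$. Its hypothesis $\mathcal H_\ell$ is $O_{j_\ell}\le M_\ell$. Every new level starts with $M_\ell=0$ and $u_\ell\equiv0$. We set $j_0=0$ and $\theta_0=p+1$.

Given level $\ell$, look for the smallest $k$ with
$$j_\ell+6\le k\le L\qquad\text{and}\qquad u_\ell(k-6)-u_\ell(k)<\theta_\ell.$$
If there is none, set $m=\ell$ and $e_\ell=L$. Otherwise, set $e_\ell=k-1$ and create level $\ell+1$, choosing $j_{\ell+1}\in\{k-4,k-1\}$ to minimize
$$\theta_{\ell+1}=u_\ell(j_{\ell+1}-2)-u_\ell(j_{\ell+1}+1).$$
Then $0\le\theta_{\ell+1}<\theta_\ell/2$. A level with tolerance zero is the last one, so there are $O(\log2p)$ levels. Moreover,
$$e_0\le5\qquad\text{and}\qquad j_\ell+2\le j_{\ell+1}\le e_\ell<e_{\ell+1}\quad\text{for }\ell<m.$$
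With $e_{-1}=-1$, we define $h(k)=u_\ell(k)$ for $e_{\ell-1}<k\le e_\ell$. Whenever a level changes, we recompute its $e_\ell$ and create all later levels anew.

We maintain two invariants for every admissible $O$. Both are trivial for a new level.

- **(I1)** If $O$ satisfies $\mathcal H_0,\dots,\mathcal H_{\ell-1}$, then $O_{j_\ell-1}\ge M_\ell$.
- **(I2)** If $O$ satisfies $\mathcal H_0,\dots,\mathcal H_\ell$, then $O_k\le u_\ell(k)$ for $j_\ell\le k\le L$.

By (I2), the hypotheses $\mathcal H_0,\dots,\mathcal H_\ell$ imply $O_k\le h(k)$ for all $0\le k\le e_\ell$.

After obtaining an inner answer $S'$, let $D_{m+1}=0$ and $D_\ell=\max\{D_{\ell+1},\,M_\ell-S_{j_\ell-1}\}$. We intend to add $D_0$ tokens at $c$, provided that three checks pass.

- **(C1)** $u_\ell(k)\le u_\ell(j)-(S_{j+1}-S_k)$ for all $\ell$ and $j_\ell\le j<k\le\min\{e_\ell+1,L\}$.
- **(C2)** $S_{j_\ell}+D_{\ell+1}\le M_\ell$ for all $\ell$.
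- **(C3)** The center $c$ accepts its promise $h_c$.

The next lemma shows that (C2) leaves room for the added tokens. We set $j_{m+1}=L+1$.

**Lemma 15.** *Let $0\le\ell\le m+1$, and let (C2) hold at all levels from $\ell$ on. Let $O$ be admissible and satisfy $\mathcal H_0,\dots,\mathcal H_{\ell-1}$. Then there is $k$ with $j_\ell-1\le k\le L$ such that $O$ obeys $h$ before $k$ and $O_k\ge S_k+D_\ell$.*

*Proof.* We use downward induction. For $\ell=m+1$, take $k=L$. For $\ell\le m$, the set $O$ obeys $h$ before $j_\ell$ by (I2).

If $\mathcal H_\ell$ fails, take $k=j_\ell$. Indeed, (C2) and $S_{j_\ell}\le S_{j_\ell-1}$ give $S_{j_\ell}+D_\ell\le M_\ell<O_{j_\ell}$. If $\mathcal H_\ell$ holds and $D_\ell=D_{\ell+1}$, apply the induction hypothesis. In the remaining case, $D_\ell=M_\ell-S_{j_\ell-1}$, and $k=j_\ell-1$ works by (I1). ∎

**Lemma 16.** *After $N^{O(\log N)}$ inner answers, we reach an answer at which every center passes all checks or is known to have no admissible set.*

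*Proof.* We first define how to *raise* level $\ell$. We do so only when every admissible $O$ satisfying $\mathcal H_0,\dots,\mathcal H_{\ell-1}$ has $O_{j_\ell-1}>M_\ell$. In particular, this holds if no admissible set satisfies $\mathcal H_0,\dots,\mathcal H_\ell$.

If $M_\ell<p$, we increase $M_\ell$ by one and reset $u_\ell\equiv M_\ell$. This preserves the invariants. If $M_\ell=p$, no admissible set satisfies $\mathcal H_0,\dots,\mathcal H_{\ell-1}$, so we raise level $\ell-1$ instead. For $\ell=0$ this means that no admissible set exists. We then fix $h\equiv p$ and $D_0=p$ and stop checking this center.

If a check fails at some center, we make one of the following updates and request a new inner answer.

1. Suppose that (C1) fails for $\ell,j,k$. By (I2) and (5), an admissible $O$ satisfying $\mathcal H_0,\dots,\mathcal H_\ell$ has $O_k\le u_\ell(j)-(S_{j+1}-S_k)$. If this bound is negative, we raise level $\ell$. Otherwise, we replace each $u_\ell(k')$ with $k'\ge k$ by its minimum with this bound.

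2. Suppose that (C2) fails, and let $\ell$ be the last level at which it does. Let $O$ be admissible and satisfy $\mathcal H_0,\dots,\mathcal H_{\ell-1}$. If $\mathcal H_\ell$ fails, then $O_{j_\ell-1}>M_\ell$. Otherwise, Lemma 15 for $\ell+1$ gives an index $k\ge j_\ell$, and (5) yields
$$O_{j_\ell-1}\ge O_k+S_{j_\ell}-S_k\ge S_{j_\ell}+D_{\ell+1}>M_\ell.$$
So we raise level $\ell$.

3. Suppose that (C3) fails. An admissible $O$ satisfying all hypotheses would have $O(c,r)\le h_c(r)$ throughout, so $c$ would accept $h_c$. Hence there is no such set, and we raise level $m$.

Unless it ends the checking of the center, each update lexicographically increases
$$\Big(M_0,\ -\sum_ku_0(k),\ M_1,\ -\sum_ku_1(k),\ \dots\Big).$$
This sequence has $O(\log2p)$ entries, each with at most $p(L+1)+1$ possible values. As there are at most $n$ centers, the bound follows. ∎

**Lemma 17.** *Let $S$ consist of the final answer $S'$ together with $D_0$ tokens at each center. Then $S$ is a $\lambda$-answer for the fixed instance on $(U,\kappa/\lambda)$.*

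*Proof.* For (A1), we first show that every center satisfies
$$D_0+S_{k-6}\ge h(k)\qquad\text{for }0\le k\le L.\tag{6}$$
This is clear if we fixed $D_0=p$. Otherwise, let $e_{\ell-1}<k\le e_\ell$ and write $j=j_\ell$. Recall that $D_0\ge M_\ell-S_{j-1}$. If $k-6<j$, this gives $D_0+S_{k-6}\ge M_\ell\ge h(k)$.

If $k-6\ge j$, then $\ell\ge1$ because $e_0\le5$. Check (C1) at level $\ell-1$, for the indices $j-2$ and $j+1$, gives $S_{j-1}-S_{j+1}\le\theta_\ell$. We also have $u_\ell(k-6)\le M_\ell-S_{j+1}+S_{k-6}$. This is trivial for $k-6=j$, and it follows from (C1) at level $\ell$ otherwise. Therefore
$$D_0+S_{k-6}\ge M_\ell-S_{j+1}-\theta_\ell+S_{k-6}\ge u_\ell(k-6)-\theta_\ell\ge u_\ell(k),$$
where the last step uses $k\le e_\ell$. This proves (6).

Now consider a promise $h_i(r)=h(k)$. If $k<L$, then $r_k<2(d_{ic}+r)\le202r$ by (4). The tokens counted in (6) lie within $96r_k$ of $c$, and hence within $(100+96\cdot202)r\le Cr$ of $i$. If $k=L$, they all lie at $c$, which is within $100r$ of $i$. Thus every promise is kept. Together with the inner answer and (C3), this proves (A1). A center that is no longer checked accepts because it has $p$ tokens.

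For (A2), fix $O$. Since the caps are $\kappa/\lambda$, the radius in (A2) is $\kappa(s)$. Call a center $c$ *relevant* if a good token $s$ lies within $3r_0$ of it. The zone of $c$ then lies within $6.5r_0\le\kappa(s)$ of $s$, so $O$ is admissible for $c$. Lemma 15 with $\ell=0$ gives an index $k=k_c\ge-1$. We match the $S_k+D_0$ tokens within $1.5r_k$ of $c$ to facilities within $r_k$ of $c$. Each such token $s$ moves at most $5r_0\le\kappa(s)$, and different centers use different zones.

Every other good token $s$ belongs to $S'$, and we claim that it is good in the inner instance. If $s$ lies within $3r_0$ of a center, this is Lemma 14. Otherwise, the customers within $7\kappa'(s)$ of $s$ are farther than $r_0$ from each center. By (4) they have no promise, and they accept $O$ because $7\kappa'(s)\le\kappa(s)$.

So the inner answer matches these tokens within $7\kappa'(s)$. For every relevant $c$, the facility matched to $s$ is at distance at least $0.93d_{sc}>r_{k_c}$ from $c$. It has therefore not been used before, and the matchings can be combined. ∎

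### 4.4 The complete algorithm

Alternating the two reductions gives our main result.

**Theorem 18.** *The threshold problem has a deterministic $40001$-procedure with running time $N^{O(\log^2N)}$. In particular, the M$p$CP can be approximated within an absolute constant in quasi-polynomial time.*

*Proof.* If some customer $i$ rejects $\delta(J,i)$, no acceptable set exists. Otherwise, define a capped instance with $U=I$ and $\kappa\equiv\Delta$. Customer $i$ accepts $g$ if it accepts the sorted vector $x(g)$ with
$$x_t(g)=\max\big\{\delta_t(J,i),\ \inf\{r:g(r)\ge t\}\big\},$$
where the infimum of the empty set is $\Delta$. This satisfies Definition 11. For $|O|=p$ and $g(r)=O(i,r)$, we have $x(g)=\delta(O,i)$.

We compute a 7-answer recursively, starting with $H=n$. Lemmata 12, 13, 16 and 17 reduce the task to $N^{O(\log N)}$ tasks of the same kind in which $H$ is halved. After $\lfloor\log_2n\rfloor+1$ stages we have $H<1$. Then no customers remain, and the empty multiset is an answer. Each stage adds at most $2np$ tokens, and all caps and promises have polynomial size. The total time is thus $N^{O(\log^2N)}$.

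Let $S$ be the answer. For an acceptable set $O$, all tokens are good, so $|S|\le p$ by (A2). If $|S|>p$, we therefore report that no acceptable set exists. Otherwise, each token in turn opens its nearest closed facility, and we complete the result to a set $P$ of $p$ facilities.

Fix a customer $i$. By (A1), it accepts $x=x(g)$ for $g(r)=S(i,Cr)$. We show that $\delta_t(P,i)\le(2C+1)x_t$ for each $t$. This is clear if $x_t=\Delta$ or if $P$ contains $t$ facilities closest to $i$. Otherwise, at least $t$ tokens lie within $Cx_t$ of $i$, and some facility within $x_t$ of $i$ stays closed. Each of these tokens has then opened a facility within $(C+1)x_t$ of itself, and hence within $(2C+1)x_t$ of $i$. Thus $i$ accepts $\delta(P,i)/40001$. ∎

## 5 Conclusions

We have shown that a constant approximation factor for the metric $p$-center problem does not depend on how customers combine their distances to the open facilities. For arbitrary monotone costs it is attained in quasi-polynomial time. For a fixed number of weighted sums it is attained in polynomial time, although the lifted LP bound has an unbounded gap already for one weighted sum.

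We do not know whether Theorem 18 holds with polynomial running time. We have not optimized the constants, and the only lower bound we know is the factor 3 inherited from the $p$CP. Failure probabilities that differ between facilities are not covered, since the cost then depends on more than the sorted distances. Finally, Theorem 10 gives a lower bound within a factor of 27 of the optimum, and it may be worth testing its cuts in exact algorithms.

## References

- Byrka, J., Skowron, P., and Sornat, K. (2018). Proportional approval voting, harmonic $k$-median, and negative association. *ICALP 2018*. arXiv:1704.02183.
- Chakrabarty, D., Cote, L., and Sarkar, A. (2023). Fault-tolerant $k$-supplier with outliers. arXiv:2310.07208.
- Chakrabarty, D., and Negahbani, M. (2019). Generalized center problems with outliers. *ACM Transactions on Algorithms* 15(3).
- Chaudhuri, S., Garg, N., and Ravi, R. (1998). The $p$-neighbor $k$-center problem. *Information Processing Letters* 65(3).
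- Deng, S. (2020). Generalized load balancing and clustering problems with norm minimization. arXiv:2011.00817.
- Gaar, E., Joosten, S., and Sinnl, M. (2026). Investigating mixed-integer programming approaches for the $p$-$\alpha$-closest-center problem. arXiv:2603.13214.
- Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38.
- Hajiaghayi, M., Hu, W., Li, J., Li, S., and Saha, B. (2016). A constant factor approximation algorithm for fault-tolerant $k$-median. *ACM Transactions on Algorithms* 12(3).
- Hochbaum, D. S., and Shmoys, D. B. (1986). A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM* 33(3).
- Hsu, W.-L., and Nemhauser, G. L. (1979). Easy and hard bottleneck location problems. *Discrete Applied Mathematics* 1(3).
- Khuller, S., Pless, R., and Sussmann, Y. J. (2000). Fault tolerant $K$-center problems. *Theoretical Computer Science* 242.
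- Krumke, S. O. (1995). On a generalization of the $p$-center problem. *Information Processing Letters* 56(2).
- Parys, P. (2019). Parity games: Zielonka's algorithm in quasi-polynomial time. *MFCS 2019*.
- Plesník, J. (1987). A heuristic for the $p$-center problem in graphs. *Discrete Applied Mathematics* 17(3).
- Sleator, D. D., and Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences* 26(3).
- Snyder, L. V., and Daskin, M. S. (2005). Reliability models for facility location: the expected failure cost case. *Transportation Science* 39(3).
- Yan, L., and Chrobak, M. (2012). LP-rounding algorithms for the fault-tolerant facility placement problem. arXiv:1205.1281.
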